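\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\DD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{{\Large A Short Proof of Necessary Optimality Conditions for Elliptic
Venttsel Problems with a Convex Set of Controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of Luo's necessary condition for the
control of an elliptic equation through a monotone semi-linear Venttsel
boundary condition, with one integral constraint on the state. The proof does
not differentiate the state and quotes neither the theory of Venttsel problems
nor a multiplier theorem. For a convex set of controls and $C^1$ data it gives
a Fritz John condition with a weak adjoint state. Luo's conclusion follows, up
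to the sign of the multiplier, under a constraint qualification and a H\"older
condition on the data. Examples show that the original statement is false and
that none of these corrections can be omitted.
\end{abstract}

\section{Introduction}

The subject of this paper is the first order necessary condition for a
boundary control problem posed by Luo \cite{luo}. The problem is as follows.

Let $\Omega\subset\RR^n$ be bounded and open, with $C^3$ boundary $\Gamma$,
inward unit normal $\nu$ and Laplace--Beltrami operator $\Delta_\Gamma$. Fix
$0<\alpha<1$. The state $y_u$ of a control $u\in C^\alpha(\Gamma)$ solves
\begin{equation}\label{state}
-\Delta y+y=0\quad\mbox{in }\Omega,\qquad
By:=\Delta_\Gamma y+\partial_\nu y=\varphi(\cdot,y,u)\quad\mbox{on }\Gamma,
\end{equation}
where $\partial\varphi/\partial y\ge c_0>0$. The cost and the constraint are
\begin{align*}
J(u)&=\int_\Omega f(x,y_u)\,dx+\int_\Gamma g(s,y_u,u)\,ds,\\
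F(u)&=\int_\Omega a(x,y_u)\,dx+\int_\Gamma b(s,y_u)\,ds.
\end{align*}
The functions $\varphi,f,g,a,b$ are of class $C^1$, which for $f$ and $a$ is
meant on $\Ob\times\RR$. Given a bounded set $U\subset C^\alpha(\Gamma)$, one
seeks to
\begin{equation}\label{prob}
\mbox{minimize } J(u)\quad\mbox{subject to}\quad u\in U,\quad F(u)=0.
\end{equation}

For problems of this kind with classical boundary conditions see Casas and
Tr\"oltzsch \cite{ct}. Boundary conditions containing second order tangential
derivatives go back to Venttsel \cite{ven}, and their Schauder theory is due to
Luo and Trudinger \cite{lt}. The main theorem of \cite{luo}, Theorem 4.1 there,
asserts that each local solution of (\ref{prob}) satisfies the optimality
system (\ref{adj})--(\ref{vi}) below with $\lambda_0=1$, a multiplier
$\lambda\ge0$ and an adjoint state in $C^{2,\alpha}(\Ob)$. (We refer throughout
to the arXiv version.)

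\emph{That statement is false as it stands.} For instance, one can arrange that
$J=F$ and that $\lambda=-1$ is the only multiplier. We therefore prove it with
the following corrections. The set $U$ is convex. The value $\lambda_0=1$ is
obtained under a constraint qualification. The sign $\lambda\ge0$ is obtained
after replacing $F$ by $-F$ if necessary, or when the solution is also locally
optimal under $F\le0$. The adjoint state is a weak solution, and lies in
$C^{2,\alpha}(\Ob)$ when the data of its equation are in $C^\alpha$. Each
correction is accompanied by a counterexample.

The argument in \cite{luo} takes the linear theory from \cite{lt} and solves
(\ref{state}) by the Leray--Schauder theorem. Its longest part concerns the
continuous differentiability of $u\mapsto y_u$ from $C^\alpha$ to
$C^{2,\alpha}$, under bounds on three derivatives of $\varphi$. It ends by
quoting a Lagrange multiplier theorem. The parabolic sequel \cite{luo2} also
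differentiates the state. The usual alternative, the implicit function theorem,
would require the differentiability of a superposition operator in H\"older
spaces.

Here the only information needed about the dependence of $y_u$ on $u$ is a
Lipschitz bound in the supremum norm, which the maximum principle gives at
once. Testing the adjoint equation with the difference of two states then
yields first order expansions of $J$ and $F$. The multiplier is an explicit
infimum, and the intermediate value theorem shows that it works. One derivative
of $\varphi$ suffices for these steps.

The devices we combine are known. Ito, Kunisch and Peichl \cite{ikp}
differentiate a cost functional using only Lipschitz dependence of the state,
in shape optimization. Halkin \cite{hal} proved a multiplier rule for
continuous constraints that are differentiable only at the optimum, using
Brouwer's theorem; our argument is a scalar version of this idea, followed by
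the one-dimensional step of the Hahn--Banach theorem. Lemmas \ref{max} and
\ref{lin} belong to the theory of \cite{lt} and are reproved here. The
decoupled problem in the proof of Lemma \ref{lin} appears in Le's proof of
\cite[Theorem 1.2]{le}, which builds on \cite{lt}. The iteration that solves
(\ref{state}) is that of the monotone method \cite{sat}.

Section 2 solves the state equation, and Section 3 expands the functionals.
The main theorem and its proof occupy Section 4. Section 5 contains the
counterexamples.

\section{State Equation}

We write $|\cdot|_0$ for the supremum norm and $|\cdot|_{k,\alpha}$ for the
$C^{k,\alpha}$ norm, taken over $\Ob$ or $\Gamma$ according to where the
function is defined. Subscripts $y$ and $u$ on $\varphi,f,g,a,b$ denote partial
derivatives. If $n=1$, tangential derivatives are read as zero. As in
\cite{luo}, we fix $M_1$ such that
\[
U\subset\DD:=\{u\in C^\alpha(\Gamma):|u|_0\le M_1\}
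\]
and assume throughout that
\begin{equation}\label{mono}
\varphi_y(s,y,u)\ge c_0>0\qquad\mbox{for } s\in\Gamma,\ y\in\RR,\ |u|\le M_1.
\end{equation}

We use three textbook facts, none of which involves a Venttsel condition.
\begin{itemize}
\item[(S1)] For $h\in C^\alpha(\Ob)$ and $\eta\in C^{2,\alpha}(\Gamma)$, exactly
one $y\in C^{2,\alpha}(\Ob)$ satisfies $-\Delta y+y=h$ in $\Omega$ and $y=\eta$
on $\Gamma$ \cite[Theorem 6.14, Lemma 6.38]{gt}.
\item[(S2)] For $k\in C^\alpha(\Gamma)$, exactly one
$\eta\in C^{2,\alpha}(\Gamma)$ satisfies $-\Delta_\Gamma\eta+\eta=k$. (The
Riesz theorem gives a unique solution in $H^1(\Gamma)$, and interior regularity
\cite[Theorems 8.8, 9.19]{gt} applies in each chart.)
\item[(S3)] The embedding $C^{2,\alpha}(\Ob)\subset C^2(\Ob)$ is compact, and
$|y|_{0,\alpha}\le\varepsilon|y|_{2,\alpha}+C_\varepsilon|y|_0$ for every
$\varepsilon>0$ \cite[Lemmas 6.35, 6.36]{gt}.
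\end{itemize}

For a continuous function $q>0$ on $\Gamma$, consider the linear problem
\begin{equation}\label{linear}
-\Delta y+y=h\quad\mbox{in }\Omega,\qquad qy-By=k\quad\mbox{on }\Gamma.
\end{equation}

\begin{lemma}\label{max}
If $y\in C^2(\Ob)$ solves (\ref{linear}) with $h=0$, then $|y|_0\le|k/q|_0$.
\end{lemma}

\begin{proof}
Changing signs if necessary, suppose that $|y|_0=y(x_0)>0$. An interior maximum
would contradict $\Delta y(x_0)=y(x_0)>0$, so $x_0\in\Gamma$. There
$\Delta_\Gamma y\le0$ and $\partial_\nu y\le0$, whence $qy\le k$ at $x_0$.
\end{proof}

\begin{lemma}\label{lin}
Let $q\in C^\alpha(\Gamma)$ be positive. For $h\in C^\alpha(\Ob)$ and
$k\in C^\alpha(\Gamma)$, problem (\ref{linear}) has a unique solution
$y\in C^{2,\alpha}(\Ob)$, and
$|y|_{2,\alpha}\le C(|h|_{0,\alpha}+|k|_{0,\alpha})$ with $C$ independent of
$h$ and $k$.
\end{lemma}

\begin{proof}
Define bounded operators from $C^{2,\alpha}(\Ob)$ to
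$C^\alpha(\Ob)\times C^\alpha(\Gamma)$ by
\[
Ay=(-\Delta y+y,\ qy-By),\qquad A_0y=(-\Delta y+y,\ y-\Delta_\Gamma y).
\]
The operator $A_0$ is bijective: (S2) determines $y$ on $\Gamma$, and then (S1)
determines it in $\Omega$. The difference
$(A-A_0)y=(0,(q-1)y-\partial_\nu y)$ is bounded on $C^2(\Ob)$, hence compact by
(S3). Since $A$ is injective by Lemma \ref{max}, the Fredholm alternative shows
that it has a bounded inverse.
\end{proof}

\begin{theorem}\label{exist}
For each $u\in\DD$, problem (\ref{state}) has a unique solution
$y_u\in C^{2,\alpha}(\Ob)$. Moreover there is a constant $C_u$ such that
\begin{equation}\label{lip}
|y_{u'}-y_u|_0\le C_u|u'-u|_0\qquad\mbox{for all } u'\in\DD.
\end{equation}
\end{theorem}

\begin{proof}
If $y$ and $y'$ are solutions for $u$ and $u'$, then $z=y'-y$ solves
(\ref{linear}) with
\[
h=0,\qquad q=\int_0^1\varphi_y(\cdot,y+tz,u')\,dt\ge c_0,\qquad
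k=\varphi(\cdot,y,u)-\varphi(\cdot,y,u').
\]
Lemma \ref{max} gives uniqueness and (\ref{lip}), where $c_0C_u$ is the maximum
of $|\varphi_u(s,y(s),r)|$ over $s\in\Gamma$, $|r|\le M_1$.

For existence, put $M=|\varphi(\cdot,0,u)|_0/c_0$, let $L$ be the maximum of
$\varphi_y(s,r,u(s))$ over $s\in\Gamma$, $|r|\le M$, and set
\[
\Phi(s,r)=r-\varphi(s,r,u(s))/L,\qquad \kappa=1-c_0/L\in[0,1).
\]
We have $0\le\partial\Phi/\partial r\le\kappa$ for $|r|\le M$, and
$|\Phi(s,0)|\le(1-\kappa)M$. Thus $\Phi(s,\cdot)$ is a $\kappa$-contraction of
$[-M,M]$ into itself. Starting from $y^0=0$, let $y^{m+1}$ solve (\ref{linear})
with $h=0$, $q=L$ and $k=L\Phi(\cdot,y^m)$. By Lemma \ref{max} and induction,
\[
|y^m|_0\le M,\qquad |y^{m+2}-y^{m+1}|_0\le\kappa\,|y^{m+1}-y^m|_0,
\]
so $y^m$ converges uniformly. Since $\varphi$ is Lipschitz on compact sets and
$u\in C^\alpha(\Gamma)$, Lemma \ref{lin} and (S3) give
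\[
|y^{m+1}|_{2,\alpha}\le C_1(1+|y^m|_{0,\alpha})\le\tfrac12|y^m|_{2,\alpha}+C_2
\]
with constants independent of $m$. Hence $|y^m|_{2,\alpha}\le2C_2$. By (S3) the
convergence holds in $C^2(\Ob)$, and the limit $y$ lies in $C^{2,\alpha}(\Ob)$.
It satisfies $-\Delta y+y=0$ and $Ly-By=L\Phi(\cdot,y)$, which is
(\ref{state}).
\end{proof}

\section{Differentiability}

The adjoint equation has merely continuous data, so we solve it in the usual
energy space $V=\{\zeta\in H^1(\Omega):\zeta|_\Gamma\in H^1(\Gamma)\}$, viewed
as a closed subspace of $H^1(\Omega)\times H^1(\Gamma)$. Put
\[
E(y,\zeta)=\int_\Omega(\nabla y\cdot\nabla\zeta+y\zeta)\,dx
+\int_\Gamma\nabla_\Gamma y\cdot\nabla_\Gamma\zeta\,ds.
\]
For $y\in C^2(\Ob)$ and $\zeta\in V$, integration by parts in $\Omega$ and on
$\Gamma$ gives
\begin{equation}\label{green}
E(y,\zeta)=\int_\Omega(-\Delta y+y)\zeta\,dx-\int_\Gamma(By)\zeta\,ds.
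\end{equation}
For continuous $h$, $k$ and $q>0$, call $w\in V$ a \emph{weak solution} of
(\ref{linear}) if
\begin{equation}\label{weak}
E(w,\zeta)+\int_\Gamma qw\zeta\,ds=\int_\Omega h\zeta\,dx+\int_\Gamma k\zeta\,ds
\qquad\mbox{for all }\zeta\in V.
\end{equation}
The left side is an equivalent inner product on $V$, so by the Riesz theorem
there is exactly one weak solution. By (\ref{green}), any solution in
$C^2(\Ob)$ coincides with it.

Fix $\bar u\in\DD$ and let $\bar y=y_{\bar u}$. A bar over a derivative means
evaluation along this pair, as in
$\bar\varphi_y=\varphi_y(\cdot,\bar y,\bar u)$. Let $w_J$ and $w_F$ be the weak
solutions of (\ref{linear}) with $q=\bar\varphi_y$ and with
$(h,k)=(\bar f_y,\bar g_y)$ and $(\bar a_y,\bar b_y)$ respectively. Define
\[
j(v)=\int_\Gamma(\bar g_u-\bar\varphi_uw_J)\,v\,ds,\qquad
\ell(v)=-\int_\Gamma\bar\varphi_uw_F\,v\,ds.
\]

\begin{theorem}\label{diff}
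The functionals $J$ and $F$ are continuous on $\DD$ in the supremum norm. As
$|v|_0\to0$ with $\bar u+v\in\DD$,
\begin{equation}\label{exp}
\begin{aligned}
J(\bar u+v)&=J(\bar u)+j(v)+o(|v|_0),\\
F(\bar u+v)&=F(\bar u)+\ell(v)+o(|v|_0).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Continuity follows from (\ref{lip}). Put $z=y_{\bar u+v}-\bar y$, so that
$-\Delta z+z=0$ and $|z|_0\le C_{\bar u}|v|_0$. The first derivatives of the
data are uniformly continuous on compact sets. Taylor's formula therefore gives
\[
Bz=\bar\varphi_yz+\bar\varphi_uv+o(|v|_0)\quad\mbox{uniformly on }\Gamma
\]
and
\[
J(\bar u+v)-J(\bar u)=\int_\Omega\bar f_yz\,dx+\int_\Gamma\bar g_yz\,ds
+\int_\Gamma\bar g_uv\,ds+o(|v|_0).
\]
Use (\ref{weak}) with $\zeta=z$, and then (\ref{green}) with $y=z$,
$\zeta=w_J$. The first two integrals on the right add up to
\begin{align*}
E(z,w_J)+\int_\Gamma\bar\varphi_yzw_J\,ds
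&=\int_\Gamma(\bar\varphi_yz-Bz)\,w_J\,ds\\
&=-\int_\Gamma\bar\varphi_uw_J\,v\,ds+o(|v|_0).
\end{align*}
This proves the expansion of $J$. Replacing $(f,g)$ by $(a,b)$ gives that of
$F$.
\end{proof}

\section{Main result}

We call $\bar u\in U$ a local solution of (\ref{prob}) if $F(\bar u)=0$ and
$J(u)\ge J(\bar u)$ whenever $u\in U$, $F(u)=0$ and $|u-\bar u|_{0,\alpha}$ is
small enough. Any other norm may be used here without changing the proof.

\begin{theorem}\label{main}
Let the data be of class $C^1$, let (\ref{mono}) hold, and let $U$ be convex.
Let $\bar u$ be a local solution of (\ref{prob}). Then (\ref{state}) with
$u=\bar u$ has a solution $\bar y\in C^{2,\alpha}(\Ob)$, and there are
$\lambda_0\in\{0,1\}$ and $\lambda\in\RR$, not both zero, such that the weak
solution $\bar w\in V$ of
\begin{equation}\label{adj}
\begin{aligned}
-\Delta\bar w+\bar w&=\lambda_0\bar f_y+\lambda\bar a_y&&\mbox{in }\Omega,\\
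\Delta_\Gamma\bar w+\partial_\nu\bar w
&=\bar\varphi_y\bar w-\lambda_0\bar g_y-\lambda\bar b_y&&\mbox{on }\Gamma
\end{aligned}
\end{equation}
satisfies
\begin{equation}\label{vi}
\int_\Gamma(\lambda_0\bar g_u-\bar\varphi_u\bar w)(u-\bar u)\,ds\ge0
\qquad\mbox{for all }u\in U.
\end{equation}
In addition:
\begin{itemize}
\item[(i)] If $\ell$ takes both positive and negative values on $U-\bar u$, one
can take $\lambda_0=1$.
\item[(ii)] If $\ell$ takes a negative value on $U-\bar u$, and $\bar u$
remains a local solution when $F=0$ is relaxed to $F\le0$, one can take
$\lambda_0=1$ and $\lambda\ge0$.
\item[(iii)] If $\bar f_y,\bar a_y\in C^\alpha(\Ob)$ and
$\bar\varphi_y,\bar g_y,\bar b_y\in C^\alpha(\Gamma)$, as is the case for $C^2$
data, then $\bar w\in C^{2,\alpha}(\Ob)$ and (\ref{adj}) holds pointwise.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{exist} provides $\bar y$, and (iii) follows from Lemma \ref{lin}
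and the uniqueness of weak solutions. For any $\lambda_0$ and $\lambda$, the
weak solution of (\ref{adj}) is $\bar w=\lambda_0w_J+\lambda w_F$. Thus
(\ref{vi}) says precisely that
\begin{equation}\label{lag}
\lambda_0j+\lambda\ell\ge0\quad\mbox{on the convex set } K=U-\bar u.
\end{equation}

We first show that
\begin{equation}\label{key}
-\frac{j(v_+)}{\ell(v_+)}\le\frac{j(v_-)}{|\ell(v_-)|}
\qquad\mbox{if } v_\pm\in K\mbox{ and }\ell(v_-)<0<\ell(v_+).
\end{equation}
For small $t>0$, (\ref{exp}) gives $F(\bar u+tv_-)<0<F(\bar u+tv_+)$. By the
intermediate value theorem, $F(\bar u+tv_t)=0$ for some $v_t$ on the segment
$[v_-,v_+]$. The control $\bar u+tv_t$ lies in $U$ and tends to $\bar u$ as
$t\to0$, so $J(\bar u+tv_t)\ge J(\bar u)$ for small $t$. Dividing (\ref{exp})
by $t$, we find $\ell(v_t)\to0$ and $\liminf j(v_t)\ge0$. Hence $v_t$ tends to
the unique zero of $\ell$ on the segment, and $j\ge0$ at that point. The point
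is a positive multiple of $v_+/\ell(v_+)+v_-/|\ell(v_-)|$, which proves
(\ref{key}).

Now put
\[
\mu=\inf\left\{\frac{j(v)}{|\ell(v)|}:\ v\in K,\ \ell(v)<0\right\}
\in[-\infty,+\infty].
\]
If $\mu=+\infty$, then $\ell\ge0$ on $K$ and we take
$(\lambda_0,\lambda)=(0,1)$. If $\mu=-\infty$, then $\ell\le0$ on $K$ by
(\ref{key}) and we take $(0,-1)$. Neither case occurs under the hypothesis of
(i).

If $\mu$ is finite, we take $(\lambda_0,\lambda)=(1,\mu)$. For $v\in K$, the
inequality $j(v)+\mu\ell(v)\ge0$ holds by the definition of $\mu$ when
$\ell(v)<0$, and by (\ref{key}) when $\ell(v)>0$. When $\ell(v)=0$, choose
$v_-\in K$ with $\ell(v_-)<0$, apply the first case to
$(1-\varepsilon)v+\varepsilon v_-$, and let $\varepsilon\downarrow0$. This
proves (\ref{lag}).

Finally, assume the hypothesis of (ii). If $v\in K$ and $\ell(v)<0$, then
$F(\bar u+tv)<0$ for small $t>0$. So $J(\bar u+tv)\ge J(\bar u)$, and
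$j(v)\ge0$ by (\ref{exp}). Therefore $0\le\mu<\infty$.
\end{proof}

\section{Remarks}

Parts (ii) and (iii) together give exactly the conclusion of
\cite[Theorem 4.1]{luo}. So do (i) and (iii), after replacing $(a,b,\lambda)$
by $(-a,-b,-\lambda)$ if $\lambda<0$; this changes neither problem (\ref{prob})
nor $\bar w$. The condition on $\bar\varphi_y$ in (iii) follows from the
assumptions of \cite{luo}. The hypothesis of (i) is the standard regularity
condition of \cite{zk}, written for one equality constraint.

The equivalence of (\ref{vi}) and (\ref{lag}) uses neither convexity nor a
constraint qualification. Inequality (\ref{lag}) with $\lambda_0=1$ and
$\lambda\ge0$ is what \cite{luo} takes from the multiplier theorem. Hence
whenever that step is valid, for whatever set $U$, Theorem \ref{diff} gives
(\ref{adj})--(\ref{vi}) with the same multiplier.

We close with four examples, one for each correction. All of them satisfy the
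hypotheses of \cite{luo} and violate its conclusion. Let $\Omega$ be the unit
ball, $\varphi=y-u$ and $\bar u=0$, so that $\bar y=0$. Unless stated
otherwise, $U$ is the closed unit ball of $C^\alpha(\Gamma)$, $f=0$ and
$a=b=y$. For this choice of $a$ and $b$, (\ref{green}) with $y=y_u$ and
$\zeta=1$ gives
\[
F(u)=\ell(u)=\int_\Gamma u\,ds.
\]
If also $f=0$ and $g$ does not depend on $y$, the solution of (\ref{adj}) is
the constant $\bar w=\lambda$.

\begin{enumerate}
\item \emph{The multiplier can be negative.} Take $g=u$. Then $J=F$, so
$\bar u$ is a global solution. Inequality (\ref{vi}) reads
$(\lambda_0+\lambda)\int_\Gamma u\,ds\ge0$ for all $u\in U$. With $\lambda_0=1$
this forces $\lambda=-1$, although the hypotheses of (i) and (iii) hold.

\item \emph{A constraint qualification is needed.} Take $g=u$, $a=0$ and
$b=y^2$. If $F(u)=0$, then $y_u$ vanishes on $\Gamma$, hence on $\Ob$ by (S1),
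and so $u=0$. Thus $\bar u$ is the only feasible control. Here $\bar w=0$, and
(\ref{vi}) reads $\lambda_0\int_\Gamma u\,ds\ge0$ for all $u\in U$. This forces
$\lambda_0=0$.

\item \emph{Convexity cannot be omitted.} Take $g=s_1u$, where $s_1$ is the
first coordinate of $s$, and let $U$ consist of $0$ and the four functions
$\pm1\pm s_1$. Again $\bar u$ is the only feasible control, and $\ell$ takes
both signs on $U$. Inequality (\ref{vi}) requires
\[
\pm\lambda\int_\Gamma ds\pm\lambda_0\int_\Gamma s_1^2\,ds\ge0
\]
for all four choices of signs, so $\lambda_0=\lambda=0$.

\item \emph{For $C^1$ data the adjoint state need not be in $C^{2,\alpha}$.}
Let $U$ be the set of constants in $[-1,1]$, so that $\bar u$ is the only
feasible control and (i) applies. Take $g=0$ and the $C^1$ function
\[
f(x,y)=\int_{x_1}^{x_1+y}|t|^{\alpha/2}\,dt.
\]
With $\lambda_0=1$ the first equation in (\ref{adj}) is
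$-\Delta\bar w+\bar w=|x_1|^{\alpha/2}+\lambda$. Its right side is not in
$C^\alpha(\Ob)$, so $\bar w\notin C^{2,\alpha}(\Ob)$ for every $\lambda$.
\end{enumerate}

\end{document}
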